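# The Price of Having No Pre-shared Secret in Multi-radio Anti-jamming Channel Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender and a receiver have $k$ radios each and communicate over $n$ channels. In every timeslot a jammer must leave a fixed fraction $\theta\in(0,1)$ of the channels open. It is computationally unbounded and overhears every acknowledgement and delivered packet, but no undelivered transmission. The receiver can tell jamming from silence. With an unlimited pre-shared secret the pair delivers $\theta k$ packets per slot, whereas independent uniform hopping delivers $\theta k^2/n$. We ask what long-run throughput is possible with no secret at all. Writing $L=\log_2(n/k)$, we prove that the optimum is $\theta k-(\frac12+o(1))L$ when $L\to\infty$, $k/L\to\infty$, and either $k\le\sqrt n$ or $k$ divides $n$. The protocol puts no control information in packets or acknowledgements, and the converse holds even with free public discussion. We also show that the optimal throughput grows exponentially in $k$ until it is of order $k$. Consequently, $\Theta(\log n)$ radios are necessary and sufficient for a constant fraction of the keyed throughput.

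## I. Introduction

Coordinated frequency hopping resists jamming by means of a secret hopping sequence. Uncoordinated frequency hopping (UFH) needs no secret, but its two ends meet only by chance [2], [3]. Wang, Su, Ren and Xing [1] proposed to improve on chance by equipping both ends with several radios and letting them learn from acknowledgements (ACKs). They bound the regret of each end against the realized moves of the other.

Such a bound does not say how many packets get through, since two parties that rarely meet may both have small regret. Moreover, the adaptive jammer of [1] hears the very ACKs from which the pair learns. This suggests a question about their model: *how many packets does the absence of a pre-shared secret cost, and how does the cost depend on the number of radios?*

Two effects compete. An ACK tells the jammer where the pair was, and so uses up secrecy. A missing ACK does not tell it which party was absent, and so creates secrecy. If $k$ radios hop together as a bundle, the first effect costs about $\log_2(n/k)$ bits per slot. The second can be exploited on every radio.

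Fix the open fraction $\theta$. For the model of Section II, our contributions are as follows.

1. We determine the cost asymptotically. Let $L=\log_2(n/k)$. If $L\to\infty$, $k/L\to\infty$, and either $k\le\sqrt n$ or $k\mid n$, the optimal throughput falls short of the keyed value $\theta k$ by $(\frac12+o(1))L$ packets per slot (Theorem 3). The constant $\frac12$ does not depend on $\theta$. It arises because a sacrificed packet can buy two secret bits, and essentially no more.

2. For all $k\le n$, the optimal throughput lies between $c\min\{k,\,2^{ck}k^2/n\}$ and $Ck^44^{\theta k}/n$, where $c,C>0$ depend only on $\theta$ (Theorem 4). It therefore vanishes when $\theta k\le(\frac12-\eta)\log_2 n$ for a fixed $\eta>0$, and it is of order $k$ once $k\ge c^{-1}\log_2 n$.

3. The same jammer holds the protocol of [1] to $O(k^2/n)$ packets per slot, the order achieved by UFH (Proposition 1). For example, at $k=\lceil\log_2^2 n\rceil$ that protocol obtains a vanishing fraction of $\theta k$, while ours obtains a fraction tending to one.

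Section II defines the problem and Section III reviews earlier work. Section IV constructs the jammer, and Section V describes our protocol. Section VI contains the analysis, and Section VII concludes.

## II. Problem Statement

### A. System Model

We use the channel access game of [1], with $k$ radios at each end, no primary users and no sensing errors. In slot $t$, three sets of channels are chosen simultaneously:

- the sender transmits on $S_t$, with $|S_t|\le k$;
- the receiver listens on $R_t$, with $|R_t|\le k$;
- the jammer leaves $A_t$ open, with $|A_t|\ge\theta n$.

Here $\theta\in(0,1)$ is fixed and $\theta n$ is an integer. One packet is delivered and acknowledged on each channel of
$$F_t=S_t\cap R_t\cap A_t .$$
As in [1], ACKs are not jammed, and the receiver detects jamming on the channels it listens to. Thus both ends learn $F_t$, and the receiver also learns $R_t\cap A_t$. The two ends have independent private randomness and nothing else in common except the protocol.

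Logarithms are binary, $h$ is the binary entropy function, and $L=\log(n/k)$.

### B. Adversary Model

The jammer knows the protocol and is computationally unbounded. After each slot it learns $F_t$. It does not hear undelivered transmissions, in keeping with [1], where it listens during the ACK interval. We treat the contents of delivered packets as public. Otherwise a single long packet could carry a key.

**Definition 1.** Consider the largest value of $\frac1T\mathbb E\sum_{t\le T}|F_t|$ that a protocol for horizon $T$ can guarantee against every jammer.

- $V$ is the lower limit of this value as $T\to\infty$, when packets and ACKs carry no control information.
- $V^+$ is its upper limit when the two ends may also exchange any finite amount of public messages between slots, free of charge.

Public messages subsume headers on delivered packets and ACKs. Clearly $V\le V^+$. Independent uniform $k$-sets give $V\ge\theta k^2/n$. With an unlimited shared secret, a common uniform $k$-set gives $\theta k$, which is optimal against a uniformly random jammer.

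## III. Related Work

**Anti-jamming communication without a secret.** Strasser et al. [2], [3] use UFH to run a cryptographic key exchange, which protects against computationally bounded jammers. The learning protocols of [1] and of Zhou and Jiang [4] control the regret of an individual party. Wiese and Papadimitratos [5] give an information-theoretic treatment of keyless hopping against a jammer that cannot listen. For multi-player bandits with collisions, Bubeck et al. [6] show that an adaptive adversary forces linear regret on players without shared randomness. These works do not determine the throughput of Definition 1.

**Secret correlation in repeated games.** The closest idea is due to Gossner and Tomala [7]. They characterize what a team can guarantee through a tradeoff between generating and spending hidden correlation. The resulting optimization is solved for $2\times2$ team actions in [8]. We borrow this budgeting viewpoint. Their formula does not apply here, because our two ends do not observe each other's actions and the jammer's action affects the signals.

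**Key agreement by public discussion.** Conditional mutual information as a bound on secrecy goes back to Maurer [9] and Ahlswede and Csiszár [10]. Its increment (3) below is the quantity behind dependence-balance bounds [11]. Csiszár and Narayan [12] and Tyagi and Watanabe [13] study key generation over multiple-access channels. Obtaining a key from uncertainty about who acted is due to Alpern and Schneider [14], and has been applied to hopping collisions in [15]. Letting one party's randomness mask the other's resembles cooperative jamming [16]. We also use standard reconciliation and privacy amplification by hashing [17].

In these key agreement works the key is the final product. Here it is consumed by the same transmissions that produce it. To our knowledge, the resulting price $\frac12L$ and the logarithmic threshold for the number of radios are new.

## IV. Channel Access Driven by Public Feedback

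Let $Z_t$ consist of all open sets, ACK sets and public messages preceding slot $t$. The following jammer is used in all our upper bounds.

> **Algorithm 1: A Bayesian jammer**
>
> **Input:** $\lambda\ge1/(1-\theta)$. In slot $t$:
> 1. For each channel $f$, compute $a_f=\mathbb P(f\in S_t\mid Z_t)$ and $b_f=\mathbb P(f\in R_t\mid Z_t)$.
> 2. Call $f$ *heavy* if $a_f+b_f>2\lambda k/n$, and *light* otherwise.
> 3. Leave open a uniformly random set of $\theta n$ light channels.

Since $\sum_f(a_f+b_f)\le2k$, the number $n_H$ of heavy channels is at most $n/\lambda\le(1-\theta)n$. So step 3 is possible. Each light channel is open with probability $\theta'=\theta n/(n-n_H)$, and $\theta\le\theta'\le\theta\lambda/(\lambda-1)$. Furthermore,
$$\theta'\sum_{f\text{ light}}(a_f+b_f)\le2\theta k\,\frac{1-\lambda n_H/n}{1-n_H/n}\le2\theta k. \tag{1}$$
On light channels $a_fb_f\le(a_f+b_f)^2/4\le(a_f+b_f)\lambda k/(2n)$, so
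$$\theta'\sum_{f\text{ light}}a_fb_f\le\lambda\theta k^2/n. \tag{2}$$

**Proposition 1.** *If $S_t$ and $R_t$ are conditionally independent given $Z_t$ for every $t$, some jammer limits the throughput to $\frac{\theta}{1-\theta}k^2/n$. This applies to the anti-jamming protocol of [1].*

*Proof:* Take $\lambda=1/(1-\theta)$. Under conditional independence, $\mathbb E[|F_t|\mid Z_t]$ is the left side of (2).

In [1], the receiver earns a reward on a channel exactly when it acknowledges that channel. Hence its estimates (Eq. (8) there), its weights and its sampling distribution are functions of the earlier ACKs. It draws $R_t$ from that distribution with fresh randomness, which gives the required independence. ∎

**Discussion.** By averaging, some fixed set of $k$ channels is open for at least $\theta kT$ channel-slots. When $k=o(n)$, the protocol of [1] therefore loses almost all of this joint benchmark, although both individual regrets are small. To do better, the two ends must build up correlation that the ACKs do not reveal.

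## V. Anti-jamming Access with a Self-renewing Key

### A. Zones, Bundles and Rounds

The protocol has integer parameters $r\ge1$, $1\le d\le k$, $g$ and $\mu\ge0$. Put
$$w=k+d,\qquad \varepsilon=\frac dw,\qquad s=\Big\lfloor\frac kg\Big\rfloor,\qquad \rho=\Big\lceil\frac{240g}{\theta\log g}\Big\rceil,\qquad \beta=\Big(1-\frac1r\Big)^{r-1}.$$
Note that $\beta\ge1/e$, and $\beta=1$ when $r=1$. We require
$$g\ge2^{12/\theta},\qquad k\ge8g/\theta,\qquad rw\le\theta n/4. \tag{C}$$

For each width $u\in\{k,w\}$, fix $N_u=\lfloor n/(ru)\rfloor$ disjoint *zones*, each consisting of $r$ disjoint *bundles* of $u$ channels. Whatever the jammer does, the open fraction of the channels in these zones is at least
$$\theta_u=\theta-\frac{n-N_uru}{n}\ge\frac{3\theta}4 .$$

A *round* lasts $r$ slots. The current key selects a zone. In each slot, each party privately picks a uniform bundle of that zone. After the first slot with an ACK, both idle until the round ends. When $r=1$, the key simply selects a common bundle.

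There are three types of round.

- **Plain round** (width $k$). Each party uses its entire bundle.
- **Harvest round** (width $w$). In every slot, the sender omits a fresh uniform $d$-subset $D$ of its bundle. The receiver independently omits a fresh uniform $d$-subset $D'$ of its bundle.
- **Pulse round** (width $k$). The first $sg$ channels of each bundle form $s$ groups indexed by $\mathbb Z_g$. The key also supplies a shift $\zeta\in\mathbb Z_g$. To convey $x\in\mathbb Z_g^s$, the sender omits position $x_i+\zeta$ of group $i$. The receiver listens on its entire bundle. In a slot with an ACK, it *reads* $x_i$ whenever the omitted channel is open, since that channel is silent.

### B. The Proposed Protocol

Let $\tau=\lceil T^{1/2}\rceil$ and $\sigma=\lceil T^{1/4}\rceil$. All other parameters stay fixed as $T\to\infty$. A quantity is *negligible* if it is at most $\exp(-T^{\Omega(1)})$.

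**Slow channel.** Either party can send a public bit in $\sigma$ slots, without a key. The other party hops uniformly with one radio. The speaker does the same for a 1 and switches off for a 0. The bit is read as 1 if any ACK occurs. The error probability is at most $(1-\theta/n)^\sigma$, which is negligible.

**Pulse code.** Let $J=\rho\tau s$. Choose greedily a code in $\mathbb Z_g^J$ in which distinct words agree in fewer than $\theta J/6$ positions. Each chosen word excludes at most $2^Jg^{(1-\theta/6)J}$ words. By (C) and $s\ge k/(2g)$, the number of bits the code carries is at least
$$J\Big(\frac\theta6\log g-1\Big)\ge\frac{J\theta\log g}{12}\ge10k\tau\ge5w\tau .$$

**Key length.** Define
$$\gamma(\varepsilon)=2(1-\varepsilon)h(\varepsilon)-h\big((1-\varepsilon)^2\big),\qquad \Gamma=\beta\big(\gamma(\varepsilon)\theta_ww-2\log(w+1)-1\big).$$
Here $\gamma(\varepsilon)=I(U;U'\mid UU')\in[0,1]$ for independent Bernoulli$(1-\varepsilon)$ bits $U,U'$. We require the budget condition
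$$\Gamma>(1+\rho+\mu)\log\frac n{rk}+\rho\log g. \tag{B}$$
Fix $\Gamma'$ strictly between the two sides of (B). Keys have $\kappa=\lfloor\Gamma'\tau\rfloor\le w\tau$ bits.

> **Algorithm 2: Channel access with a self-renewing key**
>
> **Initialization:** Create the first key as in Lemma 4.
>
> **For each epoch:**
> 1. Convert the current key into the zones and shifts of this epoch, by reducing it modulo the number of possible choices.
> 2. Play $\tau$ harvest rounds. Let $\xi$ list the indicator vectors of the sets $D$ used in the slots with an ACK, with zeros for rounds without one. Pad $\xi$ to an element of $\mathrm{GF}(2^{3w\tau})$.
> 3. The receiver forms the set $\mathcal L$ of values of $\xi$ consistent with its observations. It sends $\ell=\lceil\log|\mathcal L|\rceil+\sigma$ over the slow channel.
> 4. The sender draws a uniform field element $\alpha$. It sends $\alpha$ and the first $\ell$ bits of $\alpha\xi$, the *check bits*, using the pulse code in $\rho\tau$ pulse rounds.
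> 5. Play $\mu\tau$ plain rounds.
> 6. The receiver finds $\xi\in\mathcal L$ from the check bits. The next key is the following $\kappa$ bits of $\alpha\xi$.

For large $T$ we have $\ell\le2w\tau$. Thus $\ell+\kappa\le3w\tau$, and the message of step 4 fits in the code.

**Discussion.** Take $r=1$ and small $\varepsilon$. A harvest round loses about $\varepsilon\theta k$ packets and yields about $2\varepsilon\theta k$ secret bits. A pulse round loses $O(1/(\theta\log g))$ packets per bit sent, which is insignificant for large $g$. Each round spends about $L$ key bits, so the loss should be $L/2$ per slot. Choosing $r>1$ lets a pair with few radios spend less key, at the cost of meeting less often.

## VI. Performance Analysis

### A. Upper Bounds

If $W$ is a function of finite random variables $X$ and $Y$, expanding the entropies gives
$$I(X;Y\mid W)-I(X;Y)=H(W\mid X)+H(W\mid Y)-H(W). \tag{3}$$
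The first lemma says that one mismatched channel is worth at most one bit.

**Lemma 1.** *Let the bits $U$ and $U'$ be functions of $X$ and $Y$, respectively. Then*
$$I(X;Y\mid UU')-I(X;Y)\le\mathbb P(U\ne U').$$

*Proof:* Let $z,x,y$ be the probabilities that $(U,U')$ equals $(1,1),(1,0),(0,1)$. The function $\varphi(x,y)=(x+y)h(\frac x{x+y})$ is nondecreasing in each argument and is at most $x+y$. It satisfies the grouping identity
$$\varphi(z,x)+\varphi(z+x,y)=\varphi(x,y)+\varphi(z,x+y).$$
For $W=UU'$ we have $H(W\mid X)\le\varphi(z,x)$, $H(W\mid Y)\le\varphi(z,y)$ and $H(W)\ge\varphi(z,x+y)$. Hence (3) is at most
$$\varphi(x,y)+\varphi(z,y)-\varphi(z+x,y)\le\varphi(x,y)\le x+y.\qquad∎$$

**Theorem 1.** *Let $\lambda\ge1/(1-\theta)$. For every horizon and every protocol, with or without public messages, the throughput $v$ against Algorithm 1 is at most $\theta k$ and satisfies the following.*

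*(a) If $n\ge\lambda k$ and $\Lambda=(1-\frac1\lambda)(1-e^{-\theta k})\log\frac n{\lambda k}$, then*
$$\theta k-v\ge\frac{\theta k\,(\Lambda-2)}{2\theta k+\Lambda}.$$

*(b) $v\le e^2\lambda\theta\,(k^3/n)\,4^{\theta k\lambda/(\lambda-1)}$.*

*Proof:* The bound $v\le\theta k$ follows from (1).

Let $X$ and $Y$ be the pure strategies drawn by the sender and the receiver. They are independent and take finitely many values. Since the history includes the past open sets, $S_t$ is a function of $(X,Z_t)$ and $R_t$ is a function of $(Y,Z_t)$.

We track the mutual information of $X$ and $Y$ given the history. It starts at zero and is never negative. By (3), a public message cannot increase it. Revealing $A_t$ does not change it. It remains to bound the increment $\Delta$ caused by revealing $F_t$.

Fix $Z_t$ and $A=A_t$, and drop the index $t$. Reveal $F$ in two stages.

- First reveal $f^*=\min F$, with $f^*=\infty$ if $F$ is empty.
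- Then, for the channels $f\in A$ with $f>f^*$ in increasing order, reveal $\mathbf 1[f\in S]\,\mathbf 1[f\in R]$.

Apply (3) to the first stage. Apply Lemma 1 to each step of the second, conditionally on what has been revealed. This gives
$$\Delta\le H(f^*\mid X)+H(f^*\mid Y)-H(f^*)+\mathbb EM, \tag{4}$$
where $M$ counts the channels of $A\cap(S\triangle R)$ above $f^*$.

Write $p_f=\mathbb P(f^*=f)$ for $f\in A$, and $p=\sum_fp_f$. A bar denotes a further average over $A$. Thus $\bar p=\mathbb P(F\ne\emptyset\mid Z_t)$. Let $\bar v=\mathbb E[|F|\mid Z_t]$, and let $Q$ be the set of light channels in $S\cap R$.

*Part (a).* Let $M_S$ count the channels of $A\cap S$ below $f^*$, and define $M_R$ likewise. Together, $X$ and $M_S$ determine $f^*$. Comparing with the distribution $(2^{-j-1})_{j\ge0}$ gives
$$H(f^*\mid X)\le H(M_S)\le1+\mathbb EM_S .$$
The same bound holds for the receiver. No channel of $A$ below $f^*$ lies in both $S$ and $R$, so
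$$M_S+M_R+M=|A\cap(S\triangle R)|=|A\cap S|+|A\cap R|-2|F|.$$
Every open channel is light, so $p_f\le\min\{a_f,b_f\}\le\lambda k/n$. Therefore $H(f^*)\ge p\log\frac n{\lambda k}$. Averaging (4) over $A$ and using (1),
$$\bar\Delta\le2+2\theta k-2\bar v-\bar p\log\frac n{\lambda k}.$$

Given $S$ and $R$, the set $A$ meets $Q$ with probability at least
$$1-(1-\theta')^{|Q|}\ge\frac{|Q|}k(1-e^{-\theta k}),$$
by concavity in $|Q|$. Since $\bar v=\theta'\mathbb E|Q|$ and $\theta'\le\theta\lambda/(\lambda-1)$, we obtain
$$\bar\Delta\le2+2\theta k-\bar v\Big(2+\frac\Lambda{\theta k}\Big).$$
The average of $\bar\Delta$ over histories and slots is nonnegative. Hence $v\le\theta k(2\theta k+2)/(2\theta k+\Lambda)$, which is (a).

*Part (b).* The event $f^*=f$ implies $f\in S$. By subadditivity of entropy,
$$H(f^*\mid X)\le\sum_{f\in A}a_fh(p_f/a_f)\le\sum_{f\in A}p_f\log\frac{ea_f}{p_f},$$
and similarly for $Y$. By the log-sum inequality, the first three terms of (4) total at most
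$$\sum_{f\in A}p_f\log\frac{e^2a_fb_f}{p_f}\le p\log\frac{e^2\sum_{f\in A}a_fb_f}{p}.$$
The function $p\log(u/p)$ is jointly concave. By (2), the average of this bound over $A$ is at most $\bar p\log\frac{e^2\lambda\theta k^2}{n\bar p}$.

Next, $M\le\mathbf 1[A\cap Q\ne\emptyset]\,|A\cap(S\triangle R)|$. Given $S$ and $R$, conditioning on a channel outside $Q$ being open can only lower the probability that $A$ meets $Q$. Since $|S\triangle R|\le2k$, the mean of $M$ is at most $2\theta'k\bar p$. Thus
$$\bar\Delta\le\bar p\Big(\log\frac{e^2\lambda\theta k^2}{n\bar p}+\frac{2\theta k\lambda}{\lambda-1}\Big).$$

The right side is concave in $\bar p$, and its average over histories and slots is nonnegative. So the average of $\bar p$ is at most $e^2\lambda\theta(k^2/n)4^{\theta k\lambda/(\lambda-1)}$. Since $|F|\le k\,\mathbf 1[F\ne\emptyset]$, this proves (b). ∎

### B. Analysis of the Protocol

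Call a key *ideal* if it is common to both ends, uniform, and independent of the jammer's view. In the next lemma, the zone and shift of the round are uniform and independent of everything before the round.

For a harvest round with an ACK, let $O$ be the open part of the bundle in the acknowledged slot. Define the round's *score* by
$$\iota=\log\frac{\mathbb P(D\mid O,D',F)}{\mathbb P(D\mid O,F)}.$$
These probabilities refer to a single slot with $O$ fixed and $F=O\setminus(D\cup D')$. Set $\iota=0$ if the round has no ACK.

**Lemma 2.** *Assume (C). Conditionally on the past, and for any jammer:*

1. *Plain, harvest and pulse rounds deliver on average at least $\beta\theta_kk$, $\beta(1-\varepsilon)\theta_wk$ and $\beta(\theta_kk-k/g)$ packets, respectively.*
2. *A pulse round has on average at least $\theta s/(2e)$ symbols read.*
3. *A harvest round has $\mathbb E\iota\ge\Gamma$.*

*Proof:* Fix the jammer's coins. Until the first ACK of the round, its open sets form a fixed sequence that does not depend on the zone or the shift. Given these, the probability that both parties pick a specified bundle of the zone in slot $j$, with no earlier ACK, is at least $(1-1/r)^{j-1}/r^2\ge\beta/r^2$.

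Each quantity in the lemma is collected in the first acknowledged slot. Let $G$ be its mean in one slot in which both parties use a given bundle, counting zero if there is no ACK. In every case below, $G\ge0$ for each open set and shift. The mean over the round is therefore at least $\beta$ times the average of $G$ over bundles, slots and shifts. In this average, $|O|$ has mean at least $\theta_uu$.

*Statement 1.* In the three cases, $G=|O|$, $G=(1-\varepsilon)^2|O|$ and $G\ge|O|-s$. Also $(1-\varepsilon)w=k$.

*Statement 2.* Averaged over $\zeta$, at least $(|O|-g)/g$ omitted channels are open. All of them are read unless there is no ACK, that is, unless every channel of $O$ is omitted. For nonempty $O$ this happens for at most one shift, and then at most $s$ symbols are lost. By (C), both $g$ and $s$ are at most $\theta k/8$. The mean is thus at least
$$\frac{\beta(\theta_kk-g-s)}g\ge\frac{\beta\theta k}{2g}\ge\frac{\theta s}{2e}.$$

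*Statement 3.* Here
$$G=\sum_{B\ne\emptyset}\mathbb P(F=B)\,I(D;D'\mid F=B)\ge0.$$
Let $q=\mathbb P(F=\emptyset)$. Conditioning on $F=\emptyset$ gives a law at divergence $\log(1/q)$ from a product law. So the missing term $B=\emptyset$ is at most $q\log(1/q)\le1$. By (3) and symmetry,
$$G\ge2H(F\mid D)-H(F)-1.$$

Subadditivity gives $H(F)\le|O|\,h((1-\varepsilon)^2)$. For any fixed subset $B$ of the bundle,
$$H(D'\cap B)\ge\log\binom wd-(w-|B|)h(\varepsilon)\ge|B|h(\varepsilon)-\log(w+1).$$
Given $D$, the set $F$ determines $D'\cap(O\setminus D)$. Hence $H(F\mid D)\ge(1-\varepsilon)|O|h(\varepsilon)-\log(w+1)$. It follows that
$$G\ge\gamma(\varepsilon)|O|-2\log(w+1)-1,$$
and averaging proves the claim. ∎

We use the following form of the leftover hash lemma (see [17]).

**Lemma 3.** *Let $\pi$ be a measure of total mass at most 1 on $\mathrm{GF}(2^\nu)$, with atoms at most $2^{-j-2\sigma}$, where $j\le\nu$. Let $\alpha$ be uniform. The image of $\pi$ under the map taking $\xi$ to the first $j$ bits of $\alpha\xi$ has expected $\ell_1$ distance at most $2^{-\sigma}$ from the uniform measure of the same mass.*

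*Proof:* Two distinct points collide with probability $2^{-j}$. So the expected squared $\ell_2$ distance is at most $\sum_\xi\pi(\xi)^2\le2^{-j-2\sigma}$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 4.** *If $\theta n\ge2$, the pair can create a $\kappa$-bit key at negligible distance from ideal in $O(\tau\sigma)$ slots.*

*Proof:* Run a number of one-slot trials. In each, the sender draws a uniform ordered pair $(f,f')$ of distinct channels and transmits on $f$. The receiver listens on one uniform channel.

Afterwards, using the slow channel, the sender announces each unordered pair $\{f,f'\}$. The receiver announces whether it listened on one of these two channels and found it open and silent. If so, it listened on $f'$. Both parties then know the bit $\mathbf 1[f<f']$, and they keep it.

Call a kept trial *good* if $f$ was open too. Given the past, a trial is good with probability at least
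$$\frac{\theta n(\theta n-1)}{n^2(n-1)}>0.$$
In a good trial, exchanging $f$ and $f'$ and moving the receiver accordingly preserves both the probability and the jammer's view. That view determines which trials are good. Given the view, the bits of the good trials are therefore independent and uniform.

By Azuma's inequality, $O(\tau)$ trials contain at least $\kappa+2\sigma$ good ones, except with negligible probability. The sender now announces a fresh multiplier, and both parties hash the kept bits as in Lemma 3. In total, $O(\tau)$ bits cross the slow channel. ∎

**Theorem 2.** *Under (C) and (B),*
$$V\ge\frac{\beta\big[(1-\varepsilon)\theta_wk+\rho(\theta_kk-k/g)+\mu\theta_kk\big]}{r(1+\rho+\mu)}.$$

*Proof:* We show that an epoch which starts with an ideal key ends with a key at negligible distance from ideal.

*Key use.* The logarithm of the number of choices in step 1 is at most $\tau$ times the right side of (B). For large $T$ this is at most $\kappa-\sigma$. Up to distance $2^{-\sigma}$, the zones and shifts are thus independent and uniform, and Lemma 2 applies. The message of step 4 does not depend on the zones and shifts of the pulse rounds.

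*Agreement.* Since $2e<6$, Lemma 2 and Azuma's inequality show that at least $\theta J/6$ pulse symbols are read, except with negligible probability. These symbols determine the codeword.

The multiplier $\alpha$ is drawn after $\mathcal L$ and $\xi$ are determined. So another member of $\mathcal L$ has the same check bits with probability at most $|\mathcal L|2^{-\ell}\le2^{-\sigma}$.

*Secrecy.* Let $\Omega$ consist of the jammer's coins, its view up to the end of step 2, and the entire current key. During step 2, a set $D$ affects later moves only through the ACK set of its own slot. Given $\Omega$, the sets listed in $\xi$ are therefore independent, with laws $\mathbb P(D\mid O,F)$.

The receiver observes $D'$, $O\setminus D'$ and $F$. The law $\mathbb P(D\mid O,D',F)$ is uniform on the sets consistent with these observations. Summing over the harvest rounds gives
$$\sum\iota=-\log\mathbb P(\xi\mid\Omega)-\log|\mathcal L|.$$

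Each score is bounded in terms of $k$ alone and has conditional mean at least $\Gamma>\Gamma'$. By Azuma's inequality, the event
$$\mathcal E=\Big\{\sum\iota\ge\kappa+3\sigma+1\Big\}$$
fails with negligible probability. On $\mathcal E$ we have $\mathbb P(\xi\mid\Omega)\le2^{-\ell-\kappa-2\sigma}$.

For each value of $\Omega$, and each of the at most $2w\tau$ values $\ell_0$ of $\ell$, apply Lemma 3 with $j=\ell_0+\kappa$ to the measure
$$\pi(x)=\mathbb P(\xi=x,\ \ell=\ell_0,\ \mathcal E\mid\Omega).$$
Sum the resulting distances over $\ell_0$. Up to negligible distance, the next key is uniform and independent of $\Omega$, $\ell$, $\alpha$ and the check bits. Everything else the jammer sees in the epoch is generated from these and fresh randomness. This proves the claim.

*Throughput.* Condition (C) implies $\theta n\ge2$, so Lemma 4 supplies the first key. Replace the keys by ideal ones, one epoch at a time. There are at most $T$ epochs, so the total error is negligible, uniformly over jammers.

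Initialization, the slow channel and the last incomplete epoch occupy $o(T)$ slots. The rounds of an epoch occupy $r(1+\rho+\mu)\tau$ slots. Statement 1 of Lemma 2 gives the stated rate. ∎

### C. The Price of Having No Secret

**Theorem 3.** *Fix $\theta\in(0,1)$. Let $n$ and $k$ vary so that $L\to\infty$ and $k/L\to\infty$, with either $k\le\sqrt n$ or $k\mid n$. Then both $V$ and $V^+$ equal*
$$\theta k-\Big(\frac12+o(1)\Big)\log\frac nk .$$

*Proof:* Apply Theorem 1(a) with $\lambda=L$. Then $\Lambda=(1-o(1))L=o(k)$, so $\theta k-V^+\ge(\frac12-o(1))L$.

For the other direction, $h(x)=x\log(e/x)+O(x^2)$ gives
$$\gamma(\varepsilon)=2\varepsilon+O\big(\varepsilon^2\log(1/\varepsilon)\big).$$
Fix a small $\varepsilon_0>0$ and an integer $g\ge2^{12/\theta}$. Take $r=1$ and $d=\lfloor\varepsilon_0k/(1-\varepsilon_0)\rfloor$. Then (C) eventually holds, $\varepsilon\to\varepsilon_0$, $\theta_w\to\theta$, and
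$$\Gamma=(1+o(1))\frac{\gamma(\varepsilon_0)\theta k}{1-\varepsilon_0}.$$

Let $\mu$ be the largest integer satisfying (B). Since $k/L\to\infty$, it is eventually nonnegative, and $1+\rho+\mu=(1+o(1))\Gamma/L$.

The rounding loss $(\theta-\theta_k)k$ is zero if $k\mid n$, and is at most $k^2/n\le1$ if $k\le\sqrt n$. Theorem 2 therefore gives
$$\theta k-V\le1+\frac{\theta k-(1-\varepsilon)\theta_wk+\rho k/g}{1+\rho+\mu}
=1+(1+o(1))\,\frac{(\varepsilon_0\theta+\rho/g)(1-\varepsilon_0)}{\theta\gamma(\varepsilon_0)}\,L .$$
Let $g\to\infty$, so that $\rho/g\to0$, and then let $\varepsilon_0\to0$. We obtain $\limsup(\theta k-V)/L\le\frac12$. ∎

**Theorem 4.** *For each $\theta\in(0,1)$ there are $c,C>0$ such that, for all $1\le k\le n$,*
$$c\min\Big\{k,\ 2^{ck}\frac{k^2}n\Big\}\le V\le V^+\le\min\Big\{\theta k,\ \frac{Ck^44^{\theta k}}n\Big\}.$$
*In particular, $V^+\le n^{-2\eta+o(1)}$ if $\theta k\le(\frac12-\eta)\log n$ for a fixed $\eta>0$, and $V\ge ck$ if $k\ge c^{-1}\log n$.*

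*Proof:* For the upper bound, use Theorem 1(b) with $\lambda=\max\{k+1,\,1/(1-\theta)\}$. Then $\lambda\le2k/(1-\theta)$ and $k\lambda/(\lambda-1)\le k+1$.

For the lower bound, take $d=k$, $\mu=0$ and $g=\lceil2^{12/\theta}\rceil$. Here $\gamma(\frac12)=1-h(\frac14)>0$. So there are $c_0>0$ and $k_0$, depending only on $\theta$, such that every $k\ge k_0$ satisfies $k\ge8g/\theta$, $2^{-c_0k}\le\theta/16$, and
$$\frac1e\Big(\frac32\gamma(\tfrac12)\theta k-2\log(2k+1)-1\Big)>(1+\rho)c_0k+\rho\log g .$$

Suppose $k_0\le k\le\theta n/16$, and take $r=\lceil2^{-c_0k}n/k\rceil$. Then
$$rw\le2\cdot2^{-c_0k}n+2k\le\theta n/4\qquad\text{and}\qquad\log\frac n{rk}\le c_0k .$$
Hence (C) and (B) hold, and Theorem 2 gives
$$V\ge\frac{3\theta}{8e(1+\rho)}\cdot\frac kr\ge\frac{3\theta}{16e(1+\rho)}\min\Big\{k,\ 2^{c_0k}\frac{k^2}n\Big\}.$$
If $k<k_0$ or $k>\theta n/16$, the bound $V\ge\theta k^2/n$ suffices after decreasing $c$. The last two assertions follow by substitution. ∎

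**Discussion.** It is essential that undelivered transmissions stay hidden. Suppose the jammer learned $S_t$ after every slot. The history would then be a sequence of public messages: first $S_t$ from the sender, then $F_t$ from the receiver. By (3), the two ends would remain conditionally independent, and the proof of Proposition 1 would give the bound $O(k^2/n)$.

## VII. Conclusion

Against an unbounded jammer that hears only successful exchanges, logarithmically many radios let a pair renew its hopping key as fast as the ACKs disclose it. In the regime of Theorem 3, the remaining cost is half a packet for each bit needed to name a bundle of channels.

These are long-run results, and we have not optimized the running time or start-up delay of the protocol. The constant in the logarithmic threshold remains open, as do the cases of unequal numbers of radios and of active primary users.
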